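\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}

\title{On Permanent Gradient Starvation in\\ Wide Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wide deep ReLU networks fit their training data when they are scaled so that their features barely move. We prove that this guarantee fails in the maximal update parameterization ($\mu$P), the standard scaling in which features are learned. We consider bias-free networks with Gaussian initialization and a small, width-independent scale for the first and last layers. All layers are trained by gradient flow on the cross-entropy or hinge loss. For any number $L\ge2$ of hidden layers of equal width, and orthonormal inputs with a sufficiently rare class, every neuron becomes inactive on that class in finite time and remains so forever. The probability of this failure tends to one exponentially fast as the width grows, while one hidden layer fits the same data. For $L=2$ the failure holds on an open set of datasets. For networks whose layers widen, we solve the limiting dynamics on one-dimensional data in closed form and show that any imbalance, even $51$ to $49$, eliminates the weaker class.
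\end{abstract}

\section{Introduction}

The usual explanation for the success of gradient descent on neural networks is that a wide network has too many ways of decreasing its loss to get stuck. This is a theorem in the kernel regime, where the network stays close to its linearization \citep{jacot,allenzhu,zou}. Networks in that regime do not learn features. The maximal update parameterization of \citet{yanghu} lets every layer learn at infinite width, and a central question is whether global convergence survives in it \citep{chen25}.

\citet{tachet} proposed a simple picture of the nonlinear dynamics on well separated data. Each class recruits its own neurons and is learned independently, at a speed proportional to its frequency and to the norm of its inputs. They extended this picture to deep networks with diagonal hidden matrices. They also introduced \emph{gradient starvation}, in which frequent features slow down the learning of rare ones. For one hidden layer, convergence on such data has since been proved from small random initializations \citep{phuong,boursier22,min}.

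We study deep networks with dense random hidden layers. Sections~\ref{sec:modes}, \ref{sec:starvation} and \ref{sec:line} deal with three questions in turn:
\begin{center}
\textit{Can the training of one class keep another from ever being learned?}\\
\textit{Does width guarantee that a deep network in $\mu$P fits its training set?}\\
\textit{How unequal must two classes be for one of them to be lost?}
\end{center}

\textbf{Coupled modes} With two or more hidden layers, training has an absorbing state in which the network is silent on one class and its logit is nonnegative on the whole input space. Further training on the other class reinforces this state.

\textbf{Failure at large width} Our main result, Theorem~\ref{thm:main}, shows that networks of any depth $L\ge2$ and equal widths $m$ enter this state from a Gaussian initialization with probability $1-Ce^{-cm}$. The dataset, the hyperparameters and the entry time do not depend on $m$. Global convergence of gradient flow is therefore false for deep ReLU networks in $\mu$P. It fails on orthonormal inputs, which both shallow networks and deep networks in the kernel regime can fit.

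\textbf{Learning dynamics} For widening networks and separable data on the line, we obtain the limiting trajectory and the extinction time in closed form (Theorem~\ref{thm:line}). Depth enters through one coupling constant. Unless the two classes are exactly tied, one of them is lost.

\section{Setup and notations}\label{sec:setup}

The dataset is $(x_i,y_i)_{1\le i\le n}$, with $x_i\in\R^d$. The classes $D_1=\{i:y_i=1\}$ and $D_2=\{i:y_i=-1\}$ are nonempty. The network has $L$ hidden layers of widths $m_1,\dots,m_L$ and computes the logit $u(x)$ by
\[
v^0=x,\qquad h^l=W^lv^{l-1},\qquad v^l=(h^l)_+\quad(1\le l\le L),\qquad u(x)=Z^Tv^L .
\]
We write $h^l_i,v^l_i$ for these vectors at $x_i$, and $N(p)=(W^L\cdots(W^2p)_+\cdots)_+$ for the map from the first hidden layer to the last. The loss is $\cL=\frac1n\sum_i\ell(y_iu(x_i))$, where $\ell(u)=\log(1+e^{-u})$ or $\ell(u)=(1-u)_+$. A subscript $t$ denotes time and a prime a time derivative. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Inequalities between vectors or matrices are entrywise, and $y_-=(-y)_+$.

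\textbf{Initialization} All weights start as independent centered Gaussians, with variances
\[
2\sigma^2/m_1\ \text{ in } W^1,\qquad 2/m_l\ \text{ in } W^l\ (l\ge2),\qquad 2\sigma_Z^2/m_L\ \text{ in } Z .
\]
Here $\sigma>0$ and $0\le\sigma_Z\le\sigma$ do not depend on the widths, and all layers have the same learning rate. For equal widths $m$ this is $\mu$P. Indeed, the same network written in the variables $\sqrt m\,W^1$, $W^l$, $Z/\sqrt m$ has variances of order $1$, $1/m$, $1/m^2$ and learning rates $m$, $1$, $1/m$. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-Ce^{-cm_1}$, with $C,c>0$ independent of the widths.

\textbf{Training} A \emph{gate} for a vector $h$ is a diagonal matrix $S$ with $S_{jj}=1$ if $h_j>0$, $S_{jj}=0$ if $h_j<0$, and $S_{jj}\in[0,1]$ otherwise. Given gates $S^l$ for the vectors $h^l_i$, backpropagation returns $g^L=S^LZ$ and $g^l=S^l(W^{l+1})^Tg^{l+1}$. A \emph{trajectory} is a locally absolutely continuous curve of parameters $(\theta_t)_{t\ge0}$ such that, for almost every $t$,
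\begin{equation}\label{eq:flow}
Z'=\frac1n\sum_i\lambda_iy_iv^L_i,\qquad (W^l)'=\frac1n\sum_i\lambda_iy_i\,g^l_i(v^{l-1}_i)^T .
\end{equation}
Here $\lambda_i\in-\partial\ell(y_iu(x_i))$, the tuple $(g_i^1,\dots,g_i^L)$ is a convex combination of outputs of backpropagation, and both are measurable in $t$. Trajectories exist and include all solutions of the Clarke subgradient flow \citep{aubin,bolte}. Our results hold for \emph{every} trajectory, so they do not depend on a convention for the derivative of the ReLU at zero.

An absolutely continuous function has zero derivative almost everywhere on each level set. The chain rule therefore holds almost everywhere for any choice of gates, and $\cL'=-\|\theta'\|^2$. We have $0\le\lambda_i\le1$, and $\lambda_i\ge1/4$ when $y_iu(x_i)\le1/2$. The definition of backpropagation gives
\begin{equation}\label{eq:facts}
g_i^L=S_iZ\ \text{ for a gate $S_i$ of $h_i^L$},\qquad g^1_{ij}=0\ \text{ if } h^1_{ij}<0,\qquad (g_i^1)^Tv_i^1=u(x_i).
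\end{equation}

\textbf{Data} We consider two families of linearly separable datasets:

\hspace{1.5cm} (H1) The inputs are orthonormal.

\hspace{1.5cm} (H2) $d=1$, and $y_ix_i>0$ for every $i$.

\noindent Finally, we use the arc-cosine kernel of \citet{cho},
\[
\psi(\cos\vartheta)=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}{\pi}.
\]
It equals $\E[(\omega^Tx)_+(\omega^Ty)_+]$ for $\omega\sim\mathcal N(0,2I)$ and unit vectors $x,y$ at angle $\vartheta$. It is increasing, with $\psi(0)=1/\pi$, $\psi(1)=1$ and $\psi(c)\ge c$. We let $\kappa_0=0$ and $\kappa_{l+1}=\psi(\kappa_l)$, so that $0<\kappa_l<1$ for $l\ge1$.

\section{Coupled modes of learning}\label{sec:modes}

\subsection{One hidden layer}

Both families are easy for shallow networks. The argument is the independent mode learning of \citet{tachet}, and we recall it only for comparison.

\begin{proposition}\label{prop:shallow}
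Let $L=1$ and assume (H1) or (H2). For any $\sigma>0$, w.o.p.\ every trajectory satisfies $\cL\to0$.
\end{proposition}
\begin{proof}
Split the data into groups: single points under (H1), the two classes under (H2). W.o.p.\ each group, with label $y$, has a neuron $j$ with $yZ_j\ge0$ whose preactivation is positive on the group and negative elsewhere. While this sign pattern holds, $yZ_j$ and the preactivations on the group are nondecreasing, and the other preactivations are nonincreasing. So the pattern persists. Summing $(Z_j')^2$ over these neurons gives $-\cL'\ge c\sum_i\lambda_i^2$ for some $c>0$. If $\cL$ stayed above a positive constant, so would $\max_i\lambda_i$, and $\cL$ would become negative.
\end{proof}

\subsection{An absorbing state}

For $L\ge2$, define the \emph{head} of the network by $H_t(v)=Z_t^T(W_t^Lv)_+$. Then $u_t(x)=H_t(v^{L-1}_t(x))$, and the head only receives nonnegative vectors.

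\begin{lemma}\label{lem:absorb}
Let $L\ge2$.
\begin{enumerate}
\item[(a)] On a time interval where $v_i^1=0$ for all $i\in D_2$, the function $t\mapsto H_t(v)$ is nondecreasing for every $v\ge0$.
\item[(b)] Assume (H1) or (H2), and let $c>0$. If
\begin{equation}\label{eq:state}
v_i^1=0\ \text{ for all } i\in D_2,\qquad H_t(v)\ge c\|v\|\ \text{ for all } v\ge0
\end{equation}
holds at some time, then it holds at all later times.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $i\in D_2$ we have $v_i^{L-1}=v_i^L=0$, so these points do not contribute to $Z'$ or $(W^L)'$. If $S$ is a gate for $W^Lv$, then
\[
H_t(v)'=\frac1n\sum_{k\in D_1}\lambda_k\Big[(v_k^L)^T(W^Lv)_++(Z^TSS_kZ)\,(v_k^{L-1})^Tv\Big]\ge0 .
\]

(b) From \eqref{eq:flow},
\begin{equation}\label{eq:norm}
\tfrac12\big(\|v_i^1\|^2\big)'=\frac1n\sum_k\lambda_ky_k\,(x_i^Tx_k)\,(v_i^1)^Tg_k^1 .
\end{equation}
Let $i\in D_2$. Under (H1), the right side is $-\lambda_iu(x_i)/n$ by \eqref{eq:facts}. Under (H2), $v_i^1$ and $g_k^1$ have disjoint supports for $k\in D_1$, while $v_i^1=(x_i/x_k)v_k^1$ for $k\in D_2$. The right side is then $-x_i^2\sum_{k\in D_2}\lambda_ku(x_k)/n$. In both cases $\|v_i^1\|$ is nonincreasing while $H_t$ is nonnegative on the orthant.

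Suppose that the maximal interval on which \eqref{eq:state} holds ends at a finite time $t_1$. By continuity \eqref{eq:state} holds at $t_1$, and $H_t$ remains nonnegative on the orthant for a short time afterwards. During that time the $v_i^1$, $i\in D_2$, stay zero, and (a) preserves the bound on $H_t$. This contradicts maximality.
\end{proof}

It remains to show that training reaches \eqref{eq:state}, although at initialization about half of the neurons are active on each input.

\section{Gradient starvation at large width}\label{sec:starvation}

\begin{theorem}\label{thm:main}
For every $L\ge2$ there are $s_0,\tau_*>0$ such that, for every $s_1\in(0,s_0]$, there is $\varepsilon>0$ with the following property. Assume (H1), $|D_2|\le\varepsilon n$, $m_1=\dots=m_L=m$, and $\sigma=s/\sqrt n$ with $s\in[s_1,s_0]$. Then w.o.p.\ every trajectory satisfies, for all $t\ge\tau_*\sqrt n$,
\[
(W_t^1x_i)_+=0\ \text{ for all } i\in D_2,\qquad u_t(x)\ge0\ \text{ for all } x\in\R^d .
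\]
In particular $\cL\ge\ell(0)|D_2|/n$ at all times.
\end{theorem}

\textbf{Interpretation} After a fixed time, the network never again favors the rare class at any point of the input space. The frequent class first pushes almost all of the readout in the positive direction. With one hidden layer, a rare input would respond by strengthening the few neurons that still favor it. With a dense layer in between, its first-layer neurons cannot activate those few without activating many others. Every available feature vector then gives a logit of the wrong sign, and \eqref{eq:norm} shrinks the features to zero at a linear rate. This happens before the hidden matrices can adapt.

\textbf{On the assumptions} For one-hot inputs $d=n$, and $\sigma=s/\sqrt d$ is the usual fan-in scaling. The constant $s$ is fixed as $m\to\infty$, so the theorem covers an open set of $\mu$P hyperparameters. The proof keeps the hidden matrices near their initial values only until time $\tau_*\sqrt n$. Afterwards they may move arbitrarily far.

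\subsection{Three properties of the initialization}

Square layers are a critical case. By the minimax theorem and symmetry, a square Gaussian matrix $W$ has, with probability $1/2$, a nonzero $v\ge0$ such that $(Wv)_+=0$. The first two lemmas give two ways around this obstacle.

Let $\|y\|_{(\delta)}=\min_{|J|\le\delta m}\|y_{J^c}\|$ be the norm of $y\in\R^m$ after its $\lfloor\delta m\rfloor$ largest entries in absolute value are deleted. For $B\subset\{1,\dots,m\}$, let $\cC(B)$ be the set of vectors $p\ge0$ with at most $10^{-6}m$ nonzero entries outside $B$.

\begin{lemma}\label{lem:survive}
There are $\delta_0,c_0>0$, depending only on $L$, such that for any fixed $B$ with $|B|\le0.6m$, w.o.p.\ $\|N_0(p)\|_{(2\delta_0)}\ge c_0\|p\|$ for all $p\in\cC(B)$.
\end{lemma}

\begin{lemma}\label{lem:tilt}
For every $b>0$ there is $\delta>0$ such that the following holds w.o.p. For every matrix $M\ge0$ with $M_{jj'}\ge b/m$ outside at most $m^2/1000$ pairs $(j,j')$, and for every $v\ge0$,
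\[
\big\|((W_0^L+M)v)_+\big\|_{(2\delta)}\ge\delta\|v\| .
\]
\end{lemma}

The third lemma says that a large class activates almost every pair of neurons in the last two layers. For later use we allow small correlations. Set $\Gamma_{ik}=x_i^Tx_k$ and $\rho=\max_i\sum_k|(\Gamma-I)_{ik}|$, so that (H1) means $\rho=0$.

\begin{lemma}\label{lem:cover}
For every $\delta>0$ there are $\gamma>0$ and $n_0$, depending only on $\delta$ and $L$, with the following property. Suppose that $|D_1|\ge n_0$ and that $\rho$ is small enough in terms of $\delta,L,n$. Then w.o.p., for all but $\delta m^2$ pairs $(j,j')$, at least $\gamma|D_1|$ indices $k\in D_1$ satisfy $\min(h^L_{kj},h^{L-1}_{kj'})\ge2\sigma/\sqrt m$ at initialization.
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:square}. We use them through the following inequality. If $A,y\ge0$ and $A_j\ge\eta/\sqrt m$ outside a set $J$ of size at most $\delta m$, then
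\begin{equation}\label{eq:pairing}
A^Ty\ge\frac{\eta}{\sqrt m}\|y_{J^c}\|_1\ge\eta\sqrt\delta\,\|y\|_{(2\delta)} .
\end{equation}
The last step holds because, apart from the $\lfloor\delta m\rfloor$ largest, the entries of $y_{J^c}$ are at most $\|y_{J^c}\|_1/(\delta m)$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Until the last sentence of the proof we only assume that $\rho$ is small enough in terms of $L,s_1,n$. We take $s_0\le1$ and $\varepsilon\le1/2$, and note that $n\ge1/\varepsilon$.

Measure time by $\tau=t/\sqrt n$, divide all $h$ and $v$ by $\sigma$, and divide $Z$ and $g$ by $s$. In these units, for $l\ge2$,
\begin{equation}\label{eq:scaled}
Z'=\frac1n\sum_i\lambda_iy_iv_i^L,\qquad (h_i^1)'=\sum_k\Gamma_{ik}\lambda_ky_kg_k^1,\qquad (W^l)'=\frac{s^2}{n}\sum_i\lambda_iy_ig_i^l(v_i^{l-1})^T,
\end{equation}
and the logit at $x_i$ is $s^2Z^Tv_i^L/\sqrt n$. We will choose $\tau_*\ge1$, then $s_0$, then $\varepsilon$. The letter $C$ denotes constants that depend only on $L$ and $\tau_*$.

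\medskip\noindent\textit{Step 1: a priori bounds.} Let $B_i=\{j:h^1_{ij}(0)>-0.1/\sqrt m\}$. W.o.p., at time zero,
\[
\|W^l\|\le3\ \ (l\ge2),\qquad\|h_i^1\|\le2,\qquad\|v_i^1\|\ge\tfrac34,\qquad\|Z\|\le\tfrac2{\sqrt n},\qquad|B_i|\le0.6m .
\]
Put $\Lambda=2\cdot4^{L-1}$. As long as $\|W^l\|\le4$ for all $l\ge2$, Gronwall's inequality bounds $\|Z\|$ and every $\|h_i^1\|$ by $2e^{\Lambda\tau}$. Hence, if $s_0$ is small enough in terms of $L$ and $\tau_*$, then on $[0,\tau_*]$
\begin{equation}\label{eq:apriori}
\|W^l-W_0^l\|\le Cs^2\le1\quad(l\ge2),\qquad \tfrac14\le\lambda_i\le1 .
\end{equation}
On $[0,1]$ we also have $\|(h_i^l)'\|\le C_1$ for all $i,l$, where $C_1$ depends only on $L$.

\medskip\noindent\textit{Step 2: the contribution of the frequent class.} Define
\[
A(\tau)=\int_0^\tau\frac1n\sum_{k\in D_1}\lambda_kv_k^L,\qquad
M(\tau)=\int_0^\tau\frac{s^2}n\sum_{k\in D_1}\lambda_kS_kA\,(v_k^{L-1})^T .
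\]
Both are entrywise nonnegative and nondecreasing. Since $|D_2|\le\varepsilon n$ and $\|Z_0\|\le2\sqrt\varepsilon$, on $[0,\tau_*]$ we have
\begin{equation}\label{eq:errors}
\|Z-A\|\le C\sqrt\varepsilon,\qquad\|W^L-W_0^L-M\|\le C\sqrt\varepsilon .
\end{equation}
We claim that for each $\delta>0$ there is $\eta(\delta)>0$, depending only on $\delta$ and $L$, such that for small enough $\varepsilon$, w.o.p., on $[1,\tau_*]$,
\begin{equation}\label{eq:deposit}
A_j\ge\frac{\eta(\delta)}{\sqrt m}\ \text{ outside $\delta m$ indices},\qquad
M_{jj'}\ge\frac{\eta(\delta)s^2}{m}\ \text{ outside $\delta m^2$ pairs}.
\end{equation}
Apply Lemma~\ref{lem:cover} with $\delta/2$ to obtain $\gamma$. Choose $\tau_0\in(0,1]$ with $2C_1^2\tau_0^2\le\gamma\delta/4$. By Minkowski's inequality, for every $k$ and $l$,
\[
\sum_j\sup_{\tau\le\tau_0}|h^l_{kj}(\tau)-h^l_{kj}(0)|^2\le C_1^2\tau_0^2 .
\]
So at most $C_1^2\tau_0^2m$ coordinates of $h_k^l$ move by more than $1/\sqrt m$ before $\tau_0$. Discard the triples $(k,j,j')$ for which $h^L_{kj}$ or $h^{L-1}_{kj'}$ does so. There are at most $\gamma\delta|D_1|m^2/4$ of them, so at most $\delta m^2/2$ pairs lose more than $\gamma|D_1|/2$ indices $k$.

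All but $\delta m^2$ pairs therefore have at least $\gamma n/4$ indices $k\in D_1$ for which both preactivations stay at least $1/\sqrt m$ on $[0,\tau_0]$. For such a pair, \eqref{eq:apriori} gives
\[
A_j(\tau)\ge\frac{\gamma\tau}{16\sqrt m}\quad(\tau\le\tau_0),\qquad M_{jj'}(\tau_0)\ge\frac{s^2}{2m}\Big(\frac{\gamma\tau_0}{16}\Big)^2 .
\]
At most $\delta m$ rows contain no such pair. This proves \eqref{eq:deposit}, which we will use for three values of $\delta$.

\medskip\noindent\textit{Step 3: extinction of the rare class.} We first check that $v_i^1\in\cC(B_i)$ on $[0,\tau_*]$. Until a coordinate $h^1_{ij}$ with $j\notin B_i$ first reaches zero, $g^1_{ij}=0$, and its speed is at most $\sum_{k\ne i}|\Gamma_{ik}||g^1_{kj}|$. The time integrals of these bounds form a vector of norm at most $C\rho$. Each such coordinate must travel at least $0.1/\sqrt m$, so at most $100C^2\rho^2m\le10^{-6}m$ of them reach zero.

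The sets $B_i$ are independent of $W_0^2,\dots,W_0^L$, so Lemma~\ref{lem:survive} applies to them. Set
\[
c_1=\tfrac12\eta(\delta_0)\sqrt{\delta_0}\,c_0,\qquad\tau_*=1+10e^\Lambda/c_1 .
\]
Both depend only on $L$. On $[1,\tau_*]$, combine $A(\tau)\ge A(1)$ with \eqref{eq:apriori} and \eqref{eq:errors}, and then use \eqref{eq:deposit} and \eqref{eq:pairing}:
\[
Z^Tv_i^L\ \ge\ A(1)^TN_0(v_i^1)-C(s^2+\sqrt\varepsilon)\|v_i^1\|\ \ge\ \big(2c_1-C(s^2+\sqrt\varepsilon)\big)\|v_i^1\|\ \ge\ c_1\|v_i^1\| .
\]
The last inequality holds for small $s_0$ and $\varepsilon$, and we now fix $s_0$. By \eqref{eq:scaled} and \eqref{eq:facts},
\begin{equation}\label{eq:decay}
\Big|\tfrac12(\|v_i^1\|^2)'-\lambda_iy_iZ^Tv_i^L\Big|\le C\rho\|v_i^1\| .
\end{equation}
For $i\in D_2$ this gives $\|v_i^1\|'\le-c_1/5$ almost everywhere on the part of $[1,\tau_*]$ where $v_i^1\ne0$. Since $\|v_i^1(1)\|\le2e^\Lambda$, we conclude that $v_i^1(\tau_*)=0$.

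For later use, note that $Z^Tv_k^L\ge-C\sqrt\varepsilon\|v_k^1\|$ on all of $[0,\tau_*]$, because $A\ge0$. By \eqref{eq:decay}, $\|v_k^1(\tau_*)\|\ge1/2$ for $k\in D_1$ when $\varepsilon$ is small.

\medskip\noindent\textit{Step 4: positivity of the head.} Let $\delta_1$ be given by Lemma~\ref{lem:tilt} for $b=\eta(10^{-3})s_1^2$. By \eqref{eq:deposit}, that lemma applies to $M(\tau_*)$. At time $\tau_*$, for every $v\ge0$, \eqref{eq:errors}, \eqref{eq:deposit} and \eqref{eq:pairing} give
\[
Z^T(W^Lv)_+\ \ge\ A^T((W_0^L+M)v)_+-C\sqrt\varepsilon\|v\|\ \ge\ \big(\eta(\delta_1)\delta_1^{3/2}-C\sqrt\varepsilon\big)\|v\| .
\]
For small $\varepsilon$ the coefficient is positive. In the original units, \eqref{eq:state} thus holds at time $\tau_*\sqrt n$, with $c$ independent of $m$ and $\rho$. Under (H1), Lemma~\ref{lem:absorb} extends it to all later times, and the bound on $\cL$ follows because $\cL$ is nonincreasing. \qed

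\subsection{Relaxing Assumption (H1)}

If the inputs are correlated, updates from the frequent class can move the preactivations of the rare class. With the cross-entropy these updates never stop and the weights are unbounded, so the next result does not follow from continuity.

\begin{theorem}\label{thm:open}
Let $L=2$. In Theorem~\ref{thm:main}, (H1) can be replaced by $\rho\le\rho_0$, where $\rho_0>0$ depends only on $s_1$ and $n$. Moreover, $\cL\to\ell(0)|D_2|/n$.
\end{theorem}

The proof is in Appendix~\ref{app:open}. The frequent class is fitted perfectly, and the rare class is lost entirely. The condition on $\rho$ holds with high probability for independent $\mathcal N(0,I/d)$ inputs when $d$ is large.

\section{Learning dynamics for arbitrary imbalance}\label{sec:line}

Theorem~\ref{thm:main} requires one class to be rare. We now show that this is unnecessary when the layers widen. Assume (H2) and define the strength of each class by
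\[
r_k=\frac{|\ell'(0)|}{n}\sum_{i\in D_k}|x_i| .
\]
This is the product of frequency and input norm that sets the speed of learning in \citet{tachet}. Unless $r_1=r_2$, we may assume by symmetry that $r_1>r_2$. With $\kappa=\kappa_{L-1}$, let $a=(a_1,a_2)$ solve
\begin{equation}\label{eq:ode}
a''=\begin{pmatrix}r_1^2&-\kappa r_1r_2\\-\kappa r_1r_2&r_2^2\end{pmatrix}a,\qquad a(0)=(1,1),\qquad a'(0)=0 .
\end{equation}
The matrix has eigenvalues $\omega_1^2$ and $\omega_2^2$ with $\omega_1>\omega_2>0$. For $L\ge2$, define $\varphi\in(0,\pi/4)$ by $\tan2\varphi=2\kappa r_1r_2/(r_1^2-r_2^2)$.

\begin{theorem}\label{thm:line}
Assume (H2), $L\ge2$ and $r_1>r_2$. Then $a_2$ has a unique positive zero $t^*$, determined by
\begin{equation}\label{eq:tstar}
\frac{\cosh\omega_1t^*}{\cosh\omega_2t^*}=\cot\varphi\,\tan\Big(\varphi+\frac\pi4\Big).
\end{equation}
For every $\eta>0$ there are $\sigma_0,K>0$ such that, if $\sigma\le\sigma_0$ and $m_{l+1}\ge Km_l$ for $1\le l<L$, then w.o.p.\ every trajectory has the following properties.
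\begin{enumerate}
\item[(i)] For $t\le t^*-\eta$, the norms $\|(W_t^1)_+\|/\sigma$ and $\|(W_t^1)_-\|/\sigma$ are within $\eta$ of $a_1(t)$ and $a_2(t)$.
\item[(ii)] For all $t\ge t^*+\eta$ we have $W_t^1\ge0$, and hence $u_t(x)=0$ for every $x<0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The eigenvectors in \eqref{eq:ode} are $(\cos\varphi,-\sin\varphi)$ and $(\sin\varphi,\cos\varphi)$. With $c_\pm=\cos\varphi\pm\sin\varphi>0$, we find
\begin{align*}
a_1(t)&=c_+\sin\varphi\,\cosh\omega_2t+c_-\cos\varphi\,\cosh\omega_1t,\\
a_2(t)&=c_+\cos\varphi\,\cosh\omega_2t-c_-\sin\varphi\,\cosh\omega_1t .
\end{align*}
The ratio $\cosh\omega_1t/\cosh\omega_2t$ increases from $1$ to $\infty$, with positive derivative for $t>0$. This gives \eqref{eq:tstar} and $a_2'(t^*)<0$. Also $a_1\ge1$. Appendix~\ref{app:line} derives (i) and (ii) from these facts.
\end{proof}

\textbf{Interpretation} Setting $\kappa=0$ in \eqref{eq:ode} gives two independent modes $a_k=\cosh r_kt$. A random ReLU layer turns orthogonal features into features with correlation $1/\pi$, and each further layer increases that correlation. The fastest growing solution then has components of opposite signs, so one class grows at the expense of the other.

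If $r_2>\kappa r_1$, then $a_2''(0)>0$, and the features of the weaker class grow before they collapse. For instance, take the points $1$ and $-1$ with frequencies $0.51$ and $0.49$, the hinge loss and $L=2$. Then $t^*\approx17.8$. Independent modes would predict that the second point is learned about $4\%$ later than the first. In the regime of Theorem~\ref{thm:line} it is never fitted.

\section{Related work}

\citet{saxe} solved the dynamics of deep linear networks, and \citet{tachet} extended several of their conclusions to ReLU classifiers with structured initializations. For one hidden layer, \citet{phuong} and \citet{min} prove convergence on orthogonally separable data, and \citet{boursier22} on orthogonal inputs with the square loss. Our results show that this convergence does not carry over to deeper networks.

With feature learning, \citet{chizat18,chizat20} and \citet{petit} study the global optimality of limits of wide shallow networks. \citet{chen22} prove convergence for shallow networks with $d\ge n$ and for partially trained deeper ones, and \citet{chizat24} for deep linear networks in $\mu$P. The closest positive result is that of \citet{chen25}. For a class of smooth activations and generic inputs, they show that features in $\mu$P remain linearly independent after any finite number of gradient steps, so that training can only stop at a global minimum. Their assumptions exclude the ReLU. Theorem~\ref{thm:open} shows that the analogous statement for ReLU gradient flow fails on an open set of inputs: some feature vectors become exactly zero.

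The closest negative result is due to \citet{boursier25}. They give a three-point regression problem on which a shallow ReLU network of any width fails, for small initializations in which each output weight dominates the corresponding input weights. That failure comes from the early alignment of neurons on correlated inputs. The failure proved here occurs with independent Gaussian weights, on data that shallow networks fit. Other negative results concern narrow networks \citep{brutzkus}, shallow regression \citep{holzmuller}, or the effect of inactive neurons on reaching an exact minimizer \citep{do}. \citet{lu} study networks that are dead at initialization, an event whose probability vanishes as the width grows. To our knowledge, no earlier result shows that arbitrarily wide deep networks in $\mu$P fail to classify linearly separable training data.

\citet{pezeshki} analyze gradient starvation in the kernel regime, and \citet{francazi} study the initial drop in accuracy on a rare class. \citet{fang} show that rare classes can merge at the global optimum of a norm-constrained model. Here there is no constraint or penalty, and the infimum of the loss is zero.

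Our estimates for square layers use the comparison inequality and escape method of \citet{gordon85,gordon88}, which \citet{maillard} applied to the injectivity of ReLU layers. Lemma~\ref{lem:tall} is a perturbed form of the weight distribution condition of \citet{hand}, proved at constant aspect ratio by \citet{daskalakis}.

\section{Discussion}\label{sec:discussion}

A convergence theorem for deep ReLU networks in $\mu$P cannot rest on width, random initialization and separability alone. It must also restrict something else, such as the relative scales of the layers, the balance of the classes, the architecture or the algorithm.

Our proofs use the exact ReLU, the absence of biases, a small first and last layer, and continuous time. We make no claim about smooth activations or a fixed positive step size, and we have not estimated the thresholds $s_0$, $\varepsilon$, $\sigma_0$ and $K$. Two questions remain open within our setting: whether arbitrarily small imbalance suffices at equal widths, and whether Theorem~\ref{thm:open} extends to $L\ge3$.

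\appendix

\section{Square Gaussian layers}\label{app:square}

In this appendix $G$ is an $m\times m$ matrix and $\xi,\zeta\in\R^m$, all with independent $\mathcal N(0,1/m)$ entries. Each hidden matrix has the law of $\sqrt2\,G$. The notation $o(1)$ refers to $m\to\infty$. For a set $U$ of unit vectors and a nonempty closed set $F\subset\R^m$, let
\[
w(U)=\E\sup_{v\in U}\zeta^Tv,\qquad d(F)=\E\dist(\xi,F).
\]
The set $O$ of nonnegative unit vectors has $w(O)\le\E\|\zeta_+\|\le1/\sqrt2$, and $\E\|\xi_+\|=1/\sqrt2-o(1)$. Splitting the entries at modulus $R/\sqrt m$ gives $\E\max_{|J|\le\delta m}\|\xi_J\|^2\le\delta R^2+3/R^2$. Optimizing over $R$ yields
\begin{equation}\label{eq:sparse}
\E\max_{|J|\le\delta m}\|\xi_J\|\le2\delta^{1/4}.
\end{equation}

\subsection{An escape lemma}

We use the following theorem of \citet{gordon85}. Let $X_{ab},Y_{ab}$ be finite centered Gaussian arrays such that $\E X_{ab}X_{a'b'}\le\E Y_{ab}Y_{a'b'}$ for all indices, with equality when $a=a'$. Then, for any real numbers $t_{ab}$,
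\[
\Pr(\forall a\ \exists b:Y_{ab}\ge t_{ab})\ \ge\ \Pr(\forall a\ \exists b:X_{ab}\ge t_{ab}).
\]

\begin{lemma}\label{lem:escape}
For $\gamma>0$, with probability at least $1-3e^{-m\gamma^2/2}$, all $v\in U$ satisfy $\dist(Gv,F)\ge d(F)-w(U)-3\gamma$.
\end{lemma}
\begin{proof}
Let $a=(v,y)\in U\times F$ and let $b$ be a unit vector. With an independent $\chi\sim\mathcal N(0,1/m)$, take
\[
Y_{ab}=b^TGv+\chi,\qquad X_{ab}=b^T\xi+\zeta^Tv,\qquad t_{ab}=b^Ty+t .
\]
The difference of covariances is $(1-b^Tb')(1-v^Tv')/m$. It is nonnegative and vanishes when $a=a'$. Approximating the index sets by finite ones, we obtain
\[
\Pr\Big(\inf_{v\in U}\dist(Gv,F)+\chi\ge t\Big)\ge\Pr\Big(\dist(\xi,F)+\inf_{v\in U}\zeta^Tv\ge t\Big).
\]
Take $t=d(F)-w(U)-2\gamma$. Gaussian concentration, applied to $\chi$ and to the two $1$-Lipschitz functions on the right, gives the claim.
\end{proof}

\begin{lemma}\label{lem:gap}
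For every $\gamma>0$ there is $\delta>0$ such that, if $w(U)\le1/\sqrt2-\gamma$, then w.o.p.\ $\|(Gv)_+\|_{(\delta)}\ge\gamma/2$ for all $v\in U$. The probability bound is uniform in $U$.
\end{lemma}
\begin{proof}
Let $F$ consist of the vectors with at most $\delta m$ positive entries. Then $\dist(y,F)=\|y_+\|_{(\delta)}$, and \eqref{eq:sparse} gives $d(F)\ge1/\sqrt2-2\delta^{1/4}-o(1)$. Apply Lemma~\ref{lem:escape}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:survive}}

The key fact is that one random layer maps the whole orthant to a set of directions whose Gaussian width is strictly below the critical value $1/\sqrt2$.

\begin{lemma}\label{lem:thin}
Let $U_G=\{(Gv)_+/\|(Gv)_+\|:v\in O,\ (Gv)_+\ne0\}$. There is an absolute constant $\gamma_0>0$ such that w.o.p.\ $w(U_G)\le1/\sqrt2-\gamma_0$.
\end{lemma}
\begin{proof}
W.o.p.\ $\zeta$ has at most $0.6m$ positive entries, $0<\|\zeta_+\|\le1$, and the set $I=\{j:\zeta_j\ge1/(2\sqrt m)\}$ has at least $0.3m$ elements. Fix such a $\zeta$, and let $e=\zeta_+/\|\zeta_+\|$. For a small absolute constant $\eta>0$, put
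\[
F=\big\{y:\ \dist(y_+,\R e)\le3\eta,\ \text{ and $y_j<0$ for at most $4\eta^2m$ indices $j\in I$}\big\}.
\]
Since $e_j^2\ge1/(4m)$ on $I$, this set contains every $y$ with $\|y\|\le3$, $y_+\ne0$ and $\big\|y_+/\|y_+\|-e\big\|\le\eta$.

For any $y$ we have $\|\xi-y\|^2\ge\|\xi_+-y_+\|^2+\|\xi_--y_-\|^2$. Hence
\[
\dist(\xi,F)\ge\Big(\|\xi_+\|^2-(e^T\xi_+)^2+\|(\xi_-)_I\|^2\Big)^{1/2}-3\eta-\max_{|J|\le4\eta^2m}\|\xi_J\| .
\]
The variables $\|\xi_+\|^2$, $e^T\xi_+$ and $\|(\xi_-)_I\|^2$ have variance $O(1/m)$. Their means are, respectively,
\[
\frac12,\qquad \frac{\|e\|_1}{\sqrt{2\pi m}}\le\sqrt{\frac{0.6}{2\pi}}<\sqrt{0.1},\qquad \frac{|I|}{2m}\ge0.15 .
\]
So $d(F)\ge\sqrt{0.55}-O(\sqrt\eta)-o(1)$, which exceeds $1/\sqrt2$ by a constant when $\eta$ is small. By Lemma~\ref{lem:escape}, w.o.p.\ no $v\in O$ has $Gv\in F$. As $\|G\|\le3$ w.o.p., it follows that $\dist(e,U_G)\ge\eta$ w.o.p.\ jointly in $(G,\zeta)$.

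By Fubini's theorem and Markov's inequality, w.o.p.\ $G$ is such that this holds outside a set of $\zeta$ of exponentially small probability. When it holds, every $v\in U_G$ satisfies $\zeta^Tv\le\zeta_+^Tv\le(1-\eta^2/2)\|\zeta_+\|$. Thus $w(U_G)\le(1-\eta^2/2)/\sqrt2+o(1)$.
\end{proof}

To prove Lemma~\ref{lem:survive}, write $W_0^l=\sqrt2\,G^l$. By \eqref{eq:sparse}, the unit vectors of $\cC(B)$ have Gaussian width at most $\sqrt{0.3}+2\cdot10^{-3/2}<0.62$. Apply Lemma~\ref{lem:gap} to $G^2$ and this set. For $2\le l<L$, condition on $G^l$ and apply Lemma~\ref{lem:gap} to $G^{l+1}$ and $U_{G^l}$, as Lemma~\ref{lem:thin} permits. Starting from any nonzero $p\in\cC(B)$, the trimmed norm of the output of each layer is then at least an absolute constant times the norm of its input. Multiplying these $L-1$ bounds proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:tilt}}

We may assume $v\in O$. If $\|v\|_1\le\sqrt m/4$, then $\zeta^Tv\le1/4+\|(\zeta-\mathbf 1/\sqrt m)_+\|$. A standard normal variable $X$ has $\E(X-1)_+^2<0.08$, so these vectors form a set of Gaussian width less than $0.54$. Since $Mv\ge0$, Lemma~\ref{lem:gap} covers this case.

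Suppose now that $\|v\|_1>\sqrt m/4$. At least $0.9m$ rows of $M$ have at most $m/100$ entries below $b/m$. For each such row,
\[
(Mv)_j\ge\frac bm\Big(\frac{\sqrt m}4-\frac{\sqrt m}{10}\Big)\ge\frac{\sqrt2\,\beta}{\sqrt m},\qquad\text{where }\beta=b/10 .
\]
Let $F$ be the set of $y$ such that, for some $I$ with $|I|\ge0.9m$, the vector $y+\beta\mathbf 1_I/\sqrt m$ has at most $2\delta m$ positive entries. Then
\[
\dist(y,F)=\min_{|I|\ge0.9m}\big\|(y+\beta\mathbf 1_I/\sqrt m)_+\big\|_{(2\delta)},
\]
so the quantity to be bounded is at least $\sqrt2\dist(G^Lv,F)$. For all such $I$,
\[
\|(\xi+\beta\mathbf 1_I/\sqrt m)_+\|^2\ge\|\xi_+\|^2+\frac{\beta^2}m\big(|\{j:\xi_j\ge0\}|-0.1m\big).
\]
Together with \eqref{eq:sparse}, this gives
\[
d(F)\ge\sqrt{1/2+0.4\beta^2}-2(2\delta)^{1/4}-\beta\sqrt{2\delta}-o(1).
\]
For all small $\delta$, this exceeds $w(O)$ by a positive constant depending only on $b$. Lemma~\ref{lem:escape} completes the proof. The set $F$ does not depend on $M$, so the bound is uniform in $M$. \qed

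\subsection{Proof of Lemma~\ref{lem:cover}}

Let $\Sigma^0=(\Gamma_{kk'})_{k,k'\in D_1}$, and for $l\ge1$ let $\Sigma^l$ be the Gram matrix of $(v_k^l/\sigma)_{k\in D_1}$. Given the preceding layers, the $m$ vectors $(\sqrt m\,h^l_{kj}/\sigma)_{k\in D_1}$ are independent with law $\mathcal N(0,2\Sigma^{l-1})$. Fix any tolerance. By Bernstein's inequality and induction, if $\rho$ is small enough, then w.o.p.\ each $\Sigma^l$ is within that tolerance of the positive definite matrix $(1-\kappa_l)I+\kappa_l\mathbf 1\mathbf 1^T$.

Associate with neuron $j$ of layer $l$ the set $\{k\in D_1:h^l_{kj}\ge2\sigma/\sqrt m\}$. There are finitely many possible sets. By Hoeffding's inequality and continuity in the covariance, their empirical distribution is w.o.p.\ as close as we wish to the law of
\[
\mathcal S_l=\big\{k\in D_1:\ \sqrt{\kappa_{l-1}}\,X_0+\sqrt{1-\kappa_{l-1}}\,X_k\ge\sqrt2\big\},
\]
where the $X$'s are independent standard normal variables. The empirical distribution over pairs $(j,j')$ is the product of the two empirical distributions. It therefore suffices to show that $|\mathcal S_L\cap\mathcal S_{L-1}|\ge\gamma|D_1|$ with probability at least $1-\delta/2$, when the two sets are independent.

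Choose $R$ with $\Pr(X_0<-R)\le\delta/8$. Condition on the two copies of $X_0$ and suppose that both are at least $-R$. Each $k$ then belongs to the intersection independently, with probability at least some $2\gamma>0$ depending only on $R$ and $L$. Chebyshev's inequality gives the claim for $|D_1|\ge n_0(\delta,L)$. \qed

\section{Correlated inputs}\label{app:open}

We prove Theorem~\ref{thm:open}, working in the original units. The constants $c,c',C$ may depend on $n$ and $s_1$, but not on $m$, $\rho$ or time. We assume $\rho\le1/2$, so that the eigenvalues of $\Gamma$ are at least $1/2$. Write $\cL=\cL_1+\cL_2$ and $\theta'=V_1+V_2$ for the contributions of the two classes.

By Section~\ref{sec:proof}, at time $t_1=\tau_*\sqrt n$ the state \eqref{eq:state} holds, $\|Z\|+\|W^2\|\le C$, and $v_k^1\ne0$ for $k\in D_1$. Let $t_2$ be the supremum of the times $t$ such that, throughout $[t_1,t]$, all $v_i^1$ with $i\in D_2$ vanish and no $v_k^1$ with $k\in D_1$ does. Suppose that $t_2<\infty$.

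By Lemma~\ref{lem:absorb}(a), \eqref{eq:state} holds on $[t_1,t_2]$. So $H_t(v)\ge c\|v\|/2$ for $v\ge0$ on an interval $[t_1,t_3]$ with $t_3>t_2$. Since $L=2$, we have $u(x_i)=H_t(v_i^1)$. By \eqref{eq:facts}, on that interval,
\begin{equation}\label{eq:sharp}
u(x_i)\ge\tfrac c2\|v_i^1\|,\qquad\text{and}\qquad\|g_i^1\|\ge\tfrac c2\ \text{ whenever } v_i^1\ne0 .
\end{equation}

\noindent\textit{The gradients of the frequent class are bounded.} On $[t_1,t_2)$ the loss $\cL_2$ is constant, so
\[
-\cL_1'\ge\|(W^1)'\|_F^2\ge\frac1{2n^2}\sum_i\lambda_i^2\|g_i^1\|^2\ge c'\sum_{k\in D_1}\lambda_k^2 .
\]
The identity $\cL'=-\|\theta'\|^2$ gives $\|\theta_t-\theta_{t_1}\|^2\le C(t-t_1)$, and hence $\|Z\|\|W^2\|\le C(1+t-t_1)$.

For the cross-entropy, $\lambda_k\le\ell(u(x_k))\le2\lambda_k$ when $k\in D_1$ and $u(x_k)\ge0$. Thus $-\cL_1'\ge\cL_1^2/C$, and both $\cL_1$ and $\lambda_k$ are at most $C/(1+t-t_1)$. For the hinge loss, $-\cL_1'\ge c'$ while $\cL_1>0$, and $\theta'=0$ on the rest of $[t_1,t_2]$. In that case $\|Z\|\|W^2\|\le C$. For either loss, after moving $t_3$ closer to $t_2$ if necessary,
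\begin{equation}\label{eq:force}
\lambda_k\|g_k^1\|\le\lambda_k\|Z\|\|W^2\|\le C\qquad(k\in D_1,\ t_1\le t\le t_3).
\end{equation}

\noindent\textit{The rare class stays inactive.} Let $\beta^2=\sum_{i\in D_2}\lambda_i^2\|g_i^1\|^2$. The chain rule gives $\cL_2'=-\langle V_2,V_1+V_2\rangle$. The blocks of $V_2$ corresponding to $W^2$ and $Z$ are locally bounded by a multiple of $\sum_{i\in D_2}\|v_i^1\|$. Using \eqref{eq:force} in the block of $W^1$, we get on $[t_1,t_3]$
\begin{equation}\label{eq:L2}
\cL_2'\le-\frac{\beta^2}{2n^2}+C\rho\beta+\tilde C\sum_{i\in D_2}\|v_i^1\| ,
\end{equation}
where only $\tilde C$ may depend on the trajectory and on $t_3$.

Let $E=\cL_2-\ell(0)|D_2|/n$. By \eqref{eq:sharp}, $E\ge\frac c{4n}\sum_{i\in D_2}\|v_i^1\|$. If $E>0$, some $i\in D_2$ has $v_i^1\ne0$ and $\lambda_i\ge1/2$, so $\beta\ge c/4$. For small $\rho_0$, the first two terms of \eqref{eq:L2} then have a nonpositive sum, and $E'\le(4n\tilde C/c)E$. This inequality also holds almost everywhere on $\{E=0\}$. By Gronwall's inequality, $E=0$ on $[t_1,t_3]$.

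\medskip\noindent\textit{The frequent class stays active.} Since $E=0$, \eqref{eq:L2} gives $\beta\le C$. Suppose that $v_k^1(t_2)=0$ for some $k\in D_1$. Just before $t_2$ we have $\lambda_k\ge1/4$, and \eqref{eq:norm}, \eqref{eq:sharp} and \eqref{eq:force} give $\|v_k^1\|'\ge c/(16n)-C\rho>0$. A positive increasing function cannot tend to zero, so $v_k^1(t_2)\ne0$.

The conditions defining $t_2$ therefore hold beyond $t_2$, a contradiction. Hence $t_2=\infty$. Lemma~\ref{lem:absorb}(a) gives \eqref{eq:state} for all $t\ge t_1$, and the estimates above give $\cL_1\to0$. \qed

\section{Widening networks}\label{app:line}

\subsection{Tall Gaussian layers}

\begin{lemma}\label{lem:tall}
For every $\epsilon>0$ there are $\alpha,K>0$ with the following property. Let $m'\ge Km$, and let $W\in\R^{m'\times m}$ and $\zeta\in\R^{m'}$ have independent $\mathcal N(0,2/m')$ entries. With probability at least $1-Ce^{-cm'}$, for every $\tilde W$ with $\|\tilde W-W\|\le\alpha$, all unit vectors $x,y$ at angle $\vartheta$, and every gate $S$ for $\tilde Wx$,
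\[
\Big\|\tilde W^TS(\tilde Wy)_+-\Big(1-\frac\vartheta\pi\Big)y-\frac{\sin\vartheta}\pi x\Big\|\le\epsilon,\qquad\|\tilde W^TS\zeta\|\le\epsilon .
\]
\end{lemma}
\begin{proof}
Fix a small $\alpha$ and unit vectors $x,y,e$, and let $S$ be the gate for $Wx$. Each of the following statements fails with probability at most $Ce^{-c(\alpha)m'}$.
\begin{itemize}
\item The numbers $e^TW^TS(Wy)_+$ and $e^TW^TS\zeta$ are within $\alpha$ of their means, by Bernstein's inequality. These means are $e^T[(1-\vartheta/\pi)y+(\sin\vartheta/\pi)x]$ and $0$.
\item At most $\sqrt\alpha\,m'$ entries of $Wx$ have modulus at most $\sqrt{\alpha/m'}$, by Hoeffding's inequality.
\item $\|(We)_J\|\le4\alpha^{1/8}$ whenever $|J|\le2\sqrt\alpha\,m'$, by \eqref{eq:sparse} and Gaussian concentration.
\end{itemize}
For $K$ large, a union bound gives all three on an $\alpha$-net of the sphere with at most $(3/\alpha)^m$ points. We may also assume $\|W\|\le3$ and $\|\zeta\|\le2$. Any set of at most $2\sqrt\alpha\,m'$ rows of $W$ then forms a matrix of norm at most $8\alpha^{1/8}$.

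Given $\tilde W,x,y,S$, choose nearest net points $x_0,y_0$ and let $S_0$ be the gate for $Wx_0$. Since $\|\tilde Wx-Wx_0\|\le4\alpha$, the gates $S$ and $S_0$ differ in at most $(\sqrt\alpha+16\alpha)m'\le2\sqrt\alpha\,m'$ entries. Replacing $(\tilde W,x,y,S)$ by $(W,x_0,y_0,S_0)$ thus changes both expressions by $O(\alpha^{1/8})$. Choosing $\alpha$ small proves the lemma.
\end{proof}

\subsection{End of the proof of Theorem~\ref{thm:line}}

Fix $T>t^*+1$ such that
\begin{equation}\label{eq:T}
\frac{r_1T}{2\pi}\ge2+r_2\Big(1+\int_0^{t^*}a_2\Big).
\end{equation}
Here $o(1)$ denotes a quantity that can be made smaller than any fixed tolerance, w.o.p.\ and uniformly over trajectories and $t\le T$, by taking $\sigma_0$ small and $K$ large.

Put $w=W^1/\sigma\in\R^{m_1}$ and $z=Z/\sigma$. A \emph{Jacobian at $p$} is a product $J=S^LW^L\cdots S^2W^2$, where the $S^l$ are gates for the preactivations that occur in $N_t(p)$. With $r_k(t)=\frac1n\sum_{i\in D_k}\lambda_i|x_i|$, the flow reads
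\begin{equation}\label{eq:line}
z'=r_1(t)N_t(w_+)-r_2(t)N_t(w_-),\qquad w'=r_1(t)f_1+r_2(t)f_2 .
\end{equation}
Here $f_1$ is a convex combination of vectors $SJ^Tz$, with $S$ a gate for $w$ and $J$ a Jacobian at $w_+$. The vector $f_2$ is defined in the same way from $-w$ and $w_-$. As in Step 1 of Section~\ref{sec:proof}, Gronwall's inequality shows that $w$ and $z$ are bounded on $[0,T]$, that $\|W^l_t-W^l_0\|=O(\sigma^2)$ for $l\ge2$, and that $r_k(t)=r_k+O(\sigma^2)$.

\medskip\noindent\textit{Composition of the layers.} Taking the inner product with $x$ in Lemma~\ref{lem:tall} shows that each hidden layer satisfies
\begin{equation}\label{eq:onelayer}
(W_t^lx)_+^T(W_t^ly)_+=\psi(x^Ty)+o(1)
\end{equation}
uniformly over unit $x,y$. For unit $x,y\in\R^{m_1}$ at angle $\vartheta_1$, define $\cos\vartheta_{l+1}=\psi(\cos\vartheta_l)$. Applying the lemma from the last layer to the second gives, for any Jacobian $J$ at $x$,
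\begin{equation}\label{eq:jac}
J^TN_0(y)=\mu(\vartheta_1)y+\nu(\vartheta_1)x+o(1),\qquad J^Tz_0=o(1),
\end{equation}
where
\[
\mu=\prod_{l=1}^{L-1}\Big(1-\frac{\vartheta_l}\pi\Big),\qquad\nu=\sum_{l=1}^{L-1}\frac{\sin\vartheta_l}\pi\prod_{l'=l+1}^{L-1}\Big(1-\frac{\vartheta_{l'}}\pi\Big).
\]
Since $\vartheta_l\le\vartheta_1$, we have $\mu=1+O(\vartheta_1)$ and $\nu=O(\vartheta_1)$. Both functions are bounded, and they are smooth near $\pi/2$. Their recursion gives $\mu\cos\vartheta_1+\nu=\cos\vartheta_L$, so $\nu(\pi/2)=\kappa$. Write $\mu_0=\mu(\pi/2)$.

\medskip\noindent\textit{Tracking the closed form.} Let $e_1,e_2$ be the normalized positive and negative parts of $w_0$. They are nonnegative and have disjoint supports, and $w_0=e_1-e_2+o(1)$. With $b_k(t)=r_k\int_0^ta_k$, equation \eqref{eq:ode} becomes
\[
a_1'=r_1(b_1-\kappa b_2),\qquad a_2'=r_2(b_2-\kappa b_1).
\]
Define
\[
\bar w=a_1e_1-a_2e_2,\qquad\bar z=z_0+b_1N_0(e_1)-b_2N_0(e_2),\qquad E=\|w-\bar w\|+\|z-\bar z\| .
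\]
Fix $t_0<t^*$. On $[0,t_0]$ both $a_1$ and $a_2$ are bounded below by a positive constant. While $E$ is less than half of it, the directions of $w_+$ and $w_-$ are within $O(E)$ of $e_1$ and $e_2$. By \eqref{eq:jac},
\[
J^Tz=\begin{cases}(b_1-\kappa b_2)e_1-\mu_0b_2e_2+O(E)+o(1)&\text{for $J$ at } w_+,\\
(\kappa b_1-b_2)e_2+\mu_0b_1e_1+O(E)+o(1)&\text{for $J$ at } w_-.\end{cases}
\]
If $w_j\bar w_j\le0$, then $|w_j-\bar w_j|\ge|\bar w_j|$. Any gate $S$ for $w$ therefore satisfies $\|Se_1-e_1\|\le E/a_1$ and $\|Se_2\|\le E/a_2$. The symmetric bounds hold for gates for $-w$. Substituting in \eqref{eq:line} gives
\[
w'=a_1'e_1-a_2'e_2+O(E)+o(1),\qquad z'=\bar z'+O(E)+o(1).
\]
Gronwall's inequality yields $E=o(1)$ on $[0,t_0]$. Taking $t_0\ge t^*-\eta$ proves (i).

\medskip\noindent\textit{Extinction.} Let $3c=\kappa b_1(t^*)-b_2(t^*)=-a_2'(t^*)/r_2>0$. Nonnegative vectors have nonnegative inner products. So \eqref{eq:onelayer} gives $\kappa-o(1)\le N_0(e_k)^TN_0(p)\le1+o(1)$ for every unit $p\ge0$, and \eqref{eq:jac} gives $z_0^TN_0(p)=o(1)$. For $t_0$ close enough to $t^*$, it follows that
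\[
z_{t_0}^TN_{t_0}(p)\ge2c\|p\|\qquad\text{for all }p\ge0 .
\]
The first term of $z'$ in \eqref{eq:line} is nonnegative. Hence, for $t_0\le t\le T$ and $p\ge0$,
\begin{equation}\label{eq:boot}
z_t^TN_t(p)\ge\Big(2c-C\int_{t_0}^t\|w_-\|-o(1)\Big)\|p\| ,
\end{equation}
with $C$ independent of $t_0$. By \eqref{eq:facts} and \eqref{eq:line},
\[
\tfrac12(\|w_+\|^2)'=r_1(t)\,z^TN_t(w_+),\qquad\tfrac12(\|w_-\|^2)'=-r_2(t)\,z^TN_t(w_-).
\]
As long as the coefficient in \eqref{eq:boot} is at least $c$, the norm $\|w_+\|$ is nondecreasing, and $\|w_-\|$ decreases at rate at least $r_2c/2$ until it reaches zero, where it stays. Since $\|w_-(t_0)\|\le2a_2(t_0)$, the integral in \eqref{eq:boot} is then $O(a_2(t_0)^2)$. For $t_0$ close enough to $t^*$, the coefficient therefore stays above $c$ on all of $[t_0,T]$. Moving $t_0$ still closer if necessary, we obtain
\[
w_-=0\ \text{ on }[t^*+\min(\eta,1),T],\qquad\|w_+\|\ge\tfrac12\ \text{ on }[0,T],\qquad\int_0^T\|w_-\|\le1+\int_0^{t^*}a_2 .
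\]

\noindent\textit{Permanence.} Let $v\in\R^{m_{L-1}}$ be a nonnegative unit vector. Integrate $z'$ in \eqref{eq:line} and apply \eqref{eq:onelayer}, using $1/\pi\le\psi\le1$ on $[0,1]$. The contribution of $z_0$ is $o(1)$ by Lemma~\ref{lem:tall}. By \eqref{eq:T},
\[
z_T^T(W_T^Lv)_+\ \ge\ \frac{r_1}\pi\int_0^T\|w_+\|-r_2\int_0^T\|w_-\|-o(1)\ \ge\ 1 .
\]
So \eqref{eq:state} holds at time $T$, and Lemma~\ref{lem:absorb} extends $w_-=0$ to all later times. This proves (ii). \qed

\end{document}
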